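\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\JL}{\mathcal{J}_{\mathrm{L}}}
\newcommand{\JP}{\mathcal{J}_{\mathrm{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Qro}{{\sf Q}}
\newcommand{\Rro}{{\sf R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Lorden's delay for fractional diffusions]{Lorden's minimax delay for fractional diffusions with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sequential detection of a change in the drift function of a mean-reverting diffusion driven by fractional Brownian motion with Hurst index $H>1/2$, when the mean time to a false alarm is at least $\gamma\to\infty$. We show that the minimax delay in Lorden's sense is governed by the infimum of the Kullback--Leibler rates over all constant forcings of the equation, whereas the delay in Pollak's sense is governed by the unforced rate. For a localized change in the drift of a fractional Ornstein--Uhlenbeck process this infimum vanishes. Lorden's delay is then asymptotic to $(\log\gamma/\log\log\gamma)^{1/(2-2H)}$ times an explicit constant, which depends neither on the size nor on the shape of the change. These delays are attained by a CUSUM-type rule that also stops when the predicted noise is abnormally large.
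\end{abstract}

\maketitle

\section{Introduction}
A monitored system may switch to different dynamics at an unknown time, and the observer has to report this quickly while keeping the mean time to a false alarm above a given level $\gamma$. Two minimax measures of the delay are in common use. Pollak \cite{pol} takes the worst change-point and averages over the observations that precede it. Lorden \cite{lord} takes the worst change-point together with the worst preceding observations.

For independent observations, both optimal delays are asymptotic to $(\log\gamma)/I$, where $I$ is the Kullback--Leibler information per unit of time. Moreover, Page's CUSUM test \cite{page} is exactly optimal in Lorden's sense \cite{moust}, and the same is true for a Brownian motion that acquires a linear drift \cite{beib,shir}. Lai \cite{lai} extended the formula $(\log\gamma)/I$ to dependent observations under conditions that are uniform in the pre-change history. Pergamenchtchikov and Tartakovsky \cite{pt} noted that such conditions fail in models of interest, and dispensed with them for criteria of Pollak's type. Mei \cite{mei} gave an example with dependent observations in which CUSUM is not asymptotically minimax.

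Chronopoulou and Fellouris \cite{cf} brought fractional diffusions into this theory. Extending a result of Moustakides \cite{moustito}, they proved that CUSUM is exactly optimal when time is measured by the quadratic variation of the log-likelihood ratio. This settles Lorden's original problem when that clock is proportional to real time, as happens for a fractional Brownian motion (fBm) with Hurst index $H$ and the deterministic trend $t^{H+1/2}$. When the drift depends on the state, the clock is random. Because of the memory of the noise, its speed is affected by the pre-change history long after the change. We therefore ask how much the worst history can slow this clock, that is, \textit{what Lorden's minimax delay for a fractional diffusion is in real time}.

We answer this question for mean-reverting fractional diffusions with $H>1/2$. Let $I(v)$ be the Kullback--Leibler rate between the post- and pre-change equations when the same constant $v$ is added to both drifts. Theorem \ref{MAIN} states that
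\[
\frac{\text{Lorden's delay}}{\log\gamma}\to\frac{1}{\inf_{v\in\mathbb R}I(v)},
\qquad
\frac{\text{Pollak's delay}}{\log\gamma}\to\frac{1}{I(0)}.
\]
The reason is that fractional noise imitates a constant forcing $v$ for a time $D$ with probability about $\exp(-Cv^2D^{2-2H})$. When $D$ is of order $\log\gamma$, this probability is $\gamma^{-o(1)}$. No admissible rule can afford to stop on every such history, so it must be prepared to detect the change under every value of $v$.

If the two drifts differ only on a bounded set, then $I(0)>0$ but $\inf_v I(v)=0$. For the pre-change drift $-\lambda x$, Theorem \ref{LOC} shows that Lorden's delay is then asymptotic to
\begin{equation}\label{Delta}
\Delta_\gamma:=\frac1\lambda\left(\frac{\sin\pi H}{\Gamma(H-\frac12)\,\Gamma(H+\frac12)}\;\frac{\log\gamma}{\log\log\gamma}\right)^{\frac{1}{2-2H}},
\end{equation}
whatever the post-change drift is. Thus the two classical criteria can differ by an arbitrarily large power of $\log\gamma$.

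Non-logarithmic delays are known in models where the information itself grows nonlinearly in time \cite{ltv}, a mean shift in long-memory noise being one example (see \cite{nik}). In our setting the information grows linearly, and the loss is caused by rare histories alone. Other recent work on sequential detection with fBm treats Bayesian criteria through optimal stopping and numerical methods \cite{msz,wc}. Likelihood inference for fractional diffusions is developed in \cite{klb,tv,lnt}, and $I(0)$ is the analogue of the Fisher information in \cite{lnt}. To our knowledge, neither minimax delay had been determined for any state-dependent fractional drift.

Section 2 contains the general result, Section 3 treats localized changes, and Section 4 concludes.

\section{Minimax delays for mean-reverting fractional diffusions}
\subsection{Problem formulation}
Let $\{\xi_t\}$ be the coordinate process on the space of continuous paths starting at $0$, with natural filtration $\{\cF_t\}$. Fix $H\in(1/2,1)$ and put $\alpha:=H-1/2$. We call a Lipschitz function $b$ \textit{dissipative} if $(b(x)-b(y))(x-y)\le-\kappa(x-y)^2$ for some $\kappa>0$ and all $x,y$. Throughout, the pre-change drift $b_\infty$ is dissipative, the post-change drift $b_0$ is Lipschitz, and $\beta:=b_0-b_\infty$ is not constant. We write $\mu_t:=\beta(\xi_t)$. For $\rho\in[0,\infty]$, let $\Rro_\rho$ be the law of the solution of
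\[
d\xi_t=\bigl(b_\infty(\xi_t)+\one_{\{t>\rho\}}\,\beta(\xi_t)\bigr)\,dt+dB_t,\qquad \xi_0=0,
\]
where $B$ is a standard fBm with index $H$. Set $\Pro_\infty:=\Rro_\infty$.

To describe the likelihood ratios, define for $0<r<t$
\begin{align*}
k(t,r)&:=c_H(t/r)^\alpha(t-r)^{\alpha-1}, & \cK f(t)&:=\int_0^tk(t,r)f(r)\,dr,\\
j(t,r)&:=d_H(t/r)^\alpha(t-r)^{-1-\alpha}, & \cD f(t)&:=\frac{d_H'f(t)}{t^{\alpha}}+\int_0^t(f(t)-f(r))\,j(t,r)\,dr,
\end{align*}
where
\[
c_H^2:=\frac{\Gamma(2H+1)\sin\pi H}{\Gamma(\alpha)^2},\quad d_H:=\frac{\alpha\sin\pi\alpha}{\pi c_H},\quad d_H':=\frac{\Gamma(1-\alpha)}{c_H\Gamma(\alpha)\Gamma(1-2\alpha)}.
\]
The following facts are standard \cite[Chapter 5]{N}, \cite{no}. We have $\cK\cD f=f$ for every piecewise $\frac12$-H\"older function $f$. Under $\Pro_\infty$ there is a Brownian motion $W$, generating the same filtration as $\xi$, such that
\[
\xi_t-\int_0^tb_\infty(\xi_r)\,dr=\int_0^t\int_r^tk(x,r)\,dx\,dW_r .
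\]
With $q^\rho:=\cD(\mu\one_{(\rho,\infty)})$, the process $W^\rho:=W-\int_0^\cdot q^\rho_r\,dr$ is an $\Rro_\rho$-Brownian motion, and
\[
u^\rho_t:=\log\frac{d\Rro_\rho}{d\Pro_\infty}\Big|_{\cF_t}=\int_0^tq^\rho_r\,dW_r-\cE^\rho(0,t),\qquad \cE^\rho(s,t):=\frac12\int_s^t(q_r^\rho)^2\,dr .
\]
(Novikov's condition holds on short intervals, because the local $\frac12$-H\"older norms of $\xi$ have Gaussian tails.) We call $\cE^\rho$ the \textit{energy}.

Since the noise has memory, there are two different ways to define the law $\Pro_\tau$ of a change at time $\tau$. We treat both.
\begin{itemize}
\item[(C)] The \textit{conditional law} changes: $\Pro_\tau=\Pro_\infty$ on $\cF_\tau$, and $d\Pro_\tau/d\Pro_\infty=\exp(u^0_t-u^0_\tau)$ on $\cF_t$ for $t>\tau$. This is the likelihood ratio used in \cite{cf}.
\item[(D)] The \textit{drift} changes: $\Pro_\tau=\Rro_\tau$.
\end{itemize}
Put $\rho(\tau):=0$ in model (C) and $\rho(\tau):=\tau$ in model (D). In either model, $\Pro_\tau(\cdot\,|\,\cF_t)=\Rro_{\rho(\tau)}(\cdot\,|\,\cF_t)$ for $t\ge\tau$.

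The delays of a stopping time $T$ in the senses of Lorden and Pollak are
\[
\JL[T]:=\sup_{\tau\ge0}\,\operatorname{ess\,sup}\Exp_\tau[(T-\tau)^+|\,\cF_\tau],\qquad
\JP[T]:=\sup_{\tau}\Exp_\tau[T-\tau\,|\,T>\tau],
\]
the last supremum being over those $\tau$ with $\Pro_\infty(T>\tau)>0$. We denote by $\JL^*(\gamma)$ and $\JP^*(\gamma)$ their infima over all $T$ with $\Exp_\infty[T]\ge\gamma$.

\subsection{Main result}
Suppose that $b_0$ is dissipative. For $v\in\mathbb R$, let $X^v$ be the stationary solution of $dX_t=(b_0(X_t)+v)\,dt+dB_t$, where $B$ is a two-sided fBm. Define
\begin{equation}\label{Iv}
\chi^v_t:=d_H\int_0^\infty\frac{\beta(X^v_t)-\beta(X^v_{t-x})}{x^{1+\alpha}}\,dx,\qquad I(v):=\tfrac12\Exp[(\chi_0^v)^2],
\end{equation}
and $I_*:=\inf_{v}I(v)$.

Next we define the detection rule. Set
\[
L:=\log\gamma,\qquad c:=L+L^{2/3},\qquad w:=e^{\sqrt L},\qquad N:=\lceil2\gamma\rceil,
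\]
and let $S^\rho:=\inf\{t:u_t^\rho-\inf_{s\le t}u^\rho_s\ge c\}$. In model (C) we take $S:=S^0$, the CUSUM test of \cite{cf}. In model (D) we take the window-limited version
\[
S:=\inf\{S^\rho:\ \rho\in\{0,1/w,2/w,\dots\},\ S^\rho\le\rho+w\}.
\]
The drift that the noise observed up to time $s$ predicts for a later time $t$ is
\[
g_s(t):=\int_0^sk(t,r)\,dW_r .
\]
This is a smooth function of $t>s$. Put $\varsigma(x):=c_H\,x^{H-1}/\sqrt{2-2H}$ and
\begin{align*}
V_s&:=\sup_{t\le s}|\xi_t|+\int_s^{s+1}|g_s(t)|\,dt+|g_s(s+1)|+\int_{s+1}^\infty|g_s'(t)|\,dt,\\
G&:=\inf\Bigl\{n\in\{1,2,\dots\}:\ V_n>L^{3/5}\ \text{ or }\ \sup_{1\le x\le w}\frac{|g_n(n+x)|}{\varsigma(x)}>\sqrt{2c}\Bigr\}.
\end{align*}
The rule is $T_\gamma:=S\wedge G\wedge N$. It resembles a combined Shewhart--CUSUM scheme \cite{lucas}, but the purpose of $G$ is to discard histories after which detection would be too slow.

\begin{theorem}\label{MAIN}
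Let $b_\infty$ and $b_0$ be dissipative. Then $0<I(v)<\infty$ for all $v$, and $\Exp_\infty[T_\gamma]\ge\gamma$ for large $\gamma$. In both models,
\begin{equation}\label{mainL}
\lim_{\gamma\to\infty}\frac{\JL^*(\gamma)}{\log\gamma}=\lim_{\gamma\to\infty}\frac{\JL[T_\gamma]}{\log\gamma}=\frac1{I_*}\in(0,\infty].
\end{equation}
In model {\rm(D)},
\begin{equation}\label{mainP}
\lim_{\gamma\to\infty}\frac{\JP^*(\gamma)}{\log\gamma}=\lim_{\gamma\to\infty}\frac{\JP[T_\gamma]}{\log\gamma}=\frac1{I(0)}.
\end{equation}
\end{theorem}

We prove the theorem through a series of lemmas. The letter $C$ denotes positive constants that depend only on $H$, the drifts, and parameters that have been declared fixed. We write $\|\cdot\|_p$ for the $\LL^p$ norm and $\|X\|_*:=\sup_{p\ge1}p^{-1/2}\|X\|_p$, so that $\Pro(|X|>x)\le2\exp(-x^2/(C\|X\|_*^2))$. When we condition on a history, norms refer to the conditional law.

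\subsection{The effect of the history}
The kernel $\Pi$ in the first lemma is the derivative of the prediction kernel of Gripenberg and Norros \cite{gn}.

\begin{lemma}\label{Lpred}
Let $0<s<t$.

{\rm(i)} We have $-k(t,r)/(t-r)\le\partial_tk(t,r)<0$ and $\int_0^sk(t,r)^2dr\le\varsigma(t-s)^2$. If $g(t)=\int_{s'}^sk(t,r)\,dW_r$, where $0\le s'\le s$ and $W$ is any Brownian motion, then
\begin{equation}\label{gb}
\Bigl\|\,|g(s+x)|+\int_{s+x}^\infty|g'(t)|\,dt\Bigr\|_*\le Cx^{H-1},\qquad x>0 .
\end{equation}

{\rm(ii)} For piecewise $\frac12$-H\"older $f$ we have $\int_0^sk(t,r)\cD f(r)\,dr=\int_0^s\Pi_s(t,r)f(r)\,dr$, where
\[
\Pi_s(t,r):=\frac{(t/r)^\alpha}{t-s}\,\varpi\Bigl(\frac{s-r}{t-s}\Bigr),\qquad \varpi(x):=\frac{\sin\pi\alpha}{\pi}\,\frac{x^{-\alpha}}{1+x}.
\]
Moreover, $|\partial_t\Pi_s(t,r)|\le\Pi_s(t,r)/(t-s)$, and for $0<x\le s$,
\begin{equation}\label{mass}
1-C\Bigl(\frac{t-s}{x}\Bigr)^\alpha\le\int_{s-x}^s\Pi_s(t,r)\,dr\le\int_0^s\Pi_s(t,r)\,dr\le1 .
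\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\partial_tk$ and $\partial_t\Pi$ follow by logarithmic differentiation. Direct integration gives $\int_0^sk(t,r)^2dr=(s/t)^{2-2H}\varsigma(t-s)^2$. Hence the Gaussian variable $g'(t)$ has standard deviation at most $C(t-s)^{H-2}$, and Minkowski's inequality gives \eqref{gb}.

For (ii), apply $\cK\cD f=f$ at time $t$ to the function $f\one_{[0,s]}$. This gives the identity with the kernel
\[
\int_s^tk(t,x)j(x,r)\,dx=c_Hd_H\Bigl(\frac tr\Bigr)^\alpha\frac1{\alpha(t-r)}\Bigl(\frac{t-s}{s-r}\Bigr)^\alpha=\Pi_s(t,r).
\]
Since $\cD1>0$ and $\cK\cD1=1$, the total mass is at most $1$. The lower bound holds because $t/r\ge1$ and $\varpi$ is a probability density on $(0,\infty)$.
\end{proof}

As in Hairer \cite{hai}, we split the noise into a part determined by the history and an independent part. Under $\Rro_\rho$, for $t>s\ge\rho$,
\begin{equation}\label{dyn}
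d\xi_t=\bigl(b_0(\xi_t)+g_s^\rho(t)\bigr)dt+dZ^s_t,\qquad Z_t^s:=\int_s^t\int_r^tk(x,r)\,dx\,dW^\rho_r,
\end{equation}
where, by Lemma \ref{Lpred}(ii),
\begin{equation}\label{grho}
g^\rho_s(t):=\int_0^sk(t,r)\,dW_r^\rho=g_s(t)-\int_\rho^s\Pi_s(t,r)\mu_r\,dr .
\end{equation}
Let $\tilde g_s$ be built like $g_s$ from an auxiliary independent Brownian motion. Then
\begin{equation}\label{coup}
dZ_t^s=dB_t-\tilde g_s(t)\,dt,\qquad t>s,
\end{equation}
where $B$ is an fBm \textit{independent of $\cF_s$}. After enlarging the space we may take $B$ two-sided.

We also split $q^\rho$. If $0<M\le\min(t-\rho,t/2)$, then
\begin{align}\label{split}
\begin{split}
q^\rho_t&=\int_{t-M}^t(\mu_t-\mu_r)\,j(t,r)\,dr+\Phi_{t,M},\\
\Phi_{t,M}&:=d_H't^{-\alpha}\mu_t+\int_0^{t-M}(\mu_t-\mu_r\one_{\{r>\rho\}})\,j(t,r)\,dr .
\end{split}
\end{align}
The remainder $\Phi_{t,M}$ is controlled by the elementary bound
\begin{equation}\label{jtail}
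\int_0^{t-x}j(t,r)\,dr\le Cx^{-\alpha},\qquad 0<x\le t .
\end{equation}

Now let $b$ be dissipative. Suppose that $dX=(b(X)+f)\,dt+dB$ and $d\tilde X=(b(\tilde X)+\tilde f)\,dt+dB$ on $[s,\infty)$. Differentiating $|X-\tilde X|$ gives
\begin{equation}\label{contr}
|X_t-\tilde X_t|\le e^{-\kappa(t-s)}|X_s-\tilde X_s|+\int_s^te^{-\kappa(t-r)}|f_r-\tilde f_r|\,dr .
\end{equation}
Suppose also that $X_s$ and a function $\varphi$ are deterministic, and let $m'=b(m)+\varphi$ with $m_s=X_s$. Let $U$ be the stationary solution of $dU=-U\,dt+dB$ (see \cite{che}). Then $\tilde X=m+U$ has $|\tilde f-\varphi|\le C|U|$, so
\begin{equation}\label{ode}
\|X_t-m_t\|_*\le C+\int_s^te^{-\kappa(t-r)}\|f_r-\varphi_r\|_*\,dr,
\end{equation}
with $C$ independent of $\varphi$ and $X_s$.

In particular, $\sup_t\|\xi_t\|_*<\infty$ under $\Pro_\infty$. By the equation, the same holds for the suprema of $|\xi|$ over unit intervals. Together with \eqref{gb}, this gives
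\begin{equation}\label{Vtail}
\Pro_\infty(V_s>x)\le Cs\,e^{-x^2/C},\qquad s\ge1 .
\end{equation}

The process $X^v$ is obtained by starting at time $s\to-\infty$ from the zero $x_v$ of $b_0+v$. By \eqref{contr} and \eqref{ode} the limit exists and, uniformly in $v$,
\begin{equation}\label{stat}
\|X^v_t-x_v\|_*\le C,\qquad\|X_t^v-X^v_{t-x}\|_4\le C\min(1,x^H),\qquad\|\chi^v_t\|_4\le C .
\end{equation}
It is a shift-equivariant functional of the increments of $B$, and hence mixing. Note that $\Exp[\chi_t^v]=0$ and $|x_v|\le C(1+|v|)$.

\begin{lemma}\label{Lfreeze}
Let $b_0$ be dissipative.

{\rm(i)} $I(v)>0$ for every $v$.

{\rm(ii)} Let $1\le M\le t/2$, and let $dX=(b_0(X)+v+f)\,dt+dB$ on $[t-2M,t]$, where
\[
e^{-\kappa M}\|X_{t-2M}-X^v_{t-2M}\|_2+\sup_{t-2M\le r\le t}\|f_r\|_2\le\delta\le1 .
\]
Then, with $C$ independent of $v$,
\[
\Bigl\|\int_{t-M}^t(\beta(X_t)-\beta(X_r))\,j(t,r)\,dr-\chi_t^v\Bigr\|_2\le C\bigl(\delta^{1/(2H)}+M^{-\alpha}\bigr).
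\]
\end{lemma}

\begin{proof}
(i) The filter in \eqref{Iv} has Fourier multiplier $(i\omega)^\alpha/(c_H\Gamma(\alpha))$. By ergodicity, the spectral measure of the centered process $\beta(X^v)$ has no atom at $0$. So $I(v)=0$ would force $\beta(X_0^v)$ to be a.s.\ constant. Adding the drift $y\one_{[0,1]}$ to $B$ is a Cameron--Martin shift, and it moves $X_1^v$ by at least $|y|/C$ in the direction of $y$. Hence the law of $X^v_1$ is unbounded on both sides. Since $X^v$ is ergodic and continuous, this law has full support. Thus $\beta$ would be constant, which was excluded.

(ii) By \eqref{contr}, $\|X_r-X^v_r\|_2\le C\delta$ on $[t-M,t]$, so the derivative of $X-X^v$ is bounded there in $\LL^2$. By \eqref{stat}, the increments of $\beta(X)$ and $\beta(X^v)$ over $[t-x,t]$ therefore differ by at most $C\min(\delta,x^H)$ in $\LL^2$, for $x\le M$. The integral of this bound against $x^{-1-\alpha}$ is at most $C\delta^{1/(2H)}$. Since $0\le(t/(t-x))^\alpha-1\le Cx/M$, removing the weight from $j$ costs $CM^{-\alpha}$. So does the range $x>M$ in \eqref{Iv}.
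\end{proof}

\subsection{Performance of the rule}
The next lemma reduces the upper bounds to estimates of the energy. It does not require $b_0$ to be dissipative.

\begin{lemma}\label{Lrule}
Fix $\eps\in(0,1)$. The following statements hold in both models.

{\rm(i)} $\Pro_\infty(T_\gamma<N)\to0$. In particular, $\Exp_\infty[T_\gamma]\ge\gamma$ for large $\gamma$.

{\rm(ii)} Let $n\ge\tau+2$ be an integer, $n<n+D\le\tau+w$ and $x\ge(1+\eps)L$. For large $\gamma$,
\[
\Pro_\tau\bigl(T_\gamma>n+D,\ \cE^{\rho(\tau)}(n,n+D)\ge x\,\big|\,\cF_n\bigr)\le e^{-\eps^2x/64}+2e^{-w^{1-H}/8}.
\]

{\rm(iii)} Let $D=D(\gamma)\to\infty$ be integers with $D\le L^C$. Suppose that
\begin{equation}\label{energy}
\Rro_\rho\bigl(\cE^\rho(n,n+D)<(1+\eps)L\,\big|\,\cF_n\bigr)\to0\quad\text{on }\{G>n\},
\end{equation}
uniformly in $n\ge1$, $\rho\le n$ and the history. Then $\JL[T_\gamma]\le(1+o(1))D$.
\end{lemma}

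\begin{proof}
(i) Under $\Pro_\infty$, the decomposition \eqref{split} with $M=\min(1,(t-\rho)/2)$ gives $\|q_t^\rho\|_2\le C(1+(t-\rho)^{-\alpha})$. Let $y_t:=u_t^\rho-\inf_{s\le t}u^\rho_s$. As in \cite{moustito,cf}, It\^o's formula shows that $e^{y_t}-y_t-1-\cE^\rho(0,t)$ is a local martingale. Hence
\[
(e^c-c-1)\,\Pro_\infty(S^\rho\le\rho+x)\le\Exp_\infty[\cE^\rho(0,\rho+x)]\le Cx,\qquad x\ge1 .
\]
In both models, therefore, $\Pro_\infty(S\le N)\le CNw^2e^{-c}\to0$.

The Gaussian process $g_n(n+x)/\varsigma(x)$, $x\ge1$, has variance at most $1$ and a derivative bounded in $\LL^2$. The Borell--TIS inequality on unit intervals, together with \eqref{Vtail}, gives
\[
\Pro_\infty(G\le N)\le CN^2e^{-L^{6/5}/C}+2Nw\,e^{-(\sqrt{2c}-C)^2/2}\to0 .
\]

(ii) Let $\rho=\rho(\tau)$ and $\cE=\cE^\rho(n,n+D)$. Then $u^\rho_{n+D}-u_n^\rho=\cM+\cE$, where $\cM=\int_n^{n+D}q^\rho\,dW^\rho$. If $\cE\ge x$ and $\cM+\cE<c+1$, then $\cM\le-\eps\cE/4$, and so
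\[
-\tfrac\eps8\cM-\tfrac{\eps^2}{64}\cE\ge\tfrac{\eps^2}{64}x .
\]
The exponential of the left-hand side has conditional mean at most $1$. This proves (ii) in model (C).

In model (D), let $\rho'$ be the grid point in $[\tau,\tau+1/w)$. For $t\ge n$, the difference $e(t):=q_t^{\rho'}-q_t^\tau=\int_\tau^{\rho'}\mu_rj(t,r)\,dr$ is $\cF_n$-measurable. Since $j(t,r)\le d_H(1+1/r)^\alpha$ when $t-r\ge1$, we have $|e(t)|\le CL^{3/5}w^{\alpha-1}$ on $\{G>n\}$. Thus $\int_n^{n+D}e^2\,dt\le w^{H-1}$ for large $\gamma$. The increments of $u^{\rho'}$ and $u^\tau$ over $[n,n+D]$ differ by $\int e\,dW^\tau-\frac12\int e^2\,dt$, which exceeds $1$ in absolute value with probability at most $2e^{-w^{1-H}/8}$. This proves (ii) in model (D).

(iii) By (ii) and \eqref{energy}, there is $\delta=\delta(\gamma)\to0$ such that $\Pro_\tau(T_\gamma>n+D\,|\,\cF_n)\le\delta$ for all $n$ as in (ii). Apply this at the times $n=\lceil\tau\rceil+2+iD$, $0\le i\le L$. Since $T_\gamma\le N$,
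\[
\Exp_\tau[(T_\gamma-\tau)^+|\,\cF_\tau]\le3+\frac{D}{1-\delta}+N\delta^{L},
\]
and $N\delta^L\to0$.
\end{proof}

The following lemma says that, wherever the predicted drift is close to a constant $v$, energy accumulates at a rate of at least about $I(v)$.

\begin{lemma}\label{Lenergy}
Let $b_0$ be dissipative and fix $\eps>0$. There are $\eta,\nu>0$ such that the following holds for all large $D$, uniformly in $n\ge1$ and $\rho\le n$. Condition on a history up to time $n$ with
\begin{equation}\label{crude}
|\xi_n|+\int_n^{n+D}|g_n^\rho(t)|\,dt\le D^2 .
\end{equation}
Let $M:=D^{1/8}$, let $s\mapsto v_s$ be a measurable function determined by this history, and let
\[
\cA:=\bigl\{s\in[n,n+D-3M]:\ |g^\rho_n-v_s|\le\eta\text{ on }[s+M,s+3M]\bigr\}.
\]
Then, with conditional $\Rro_\rho$-probability at least $1-e^{-D^\nu}$,
\[
\cE^\rho(n,n+D)\ge\int_{\cA}I(v_s)\,ds-\eps D .
\]
\end{lemma}

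\begin{proof}
\textit{Step 1.} There is $A$ such that
\begin{equation}\label{trunc}
\Exp[(m+\chi_0^v)^2\wedge A]\ge2I(v)-\eps/2\qquad\text{for all }m,v\in\mathbb R .
\end{equation}
Indeed, $\chi=\chi_0^v$ is centered, with fourth moment bounded uniformly in $v$. If $|m|\le\sqrt A/2$, the left-hand side is at least $2I(v)-4\Exp[\chi^2;|\chi|>\sqrt A/2]\ge2I(v)-C/A$. Otherwise it is at least $(A/16)\Pro(|\chi|\le\sqrt A/4)$, which exceeds $2\sup_vI(v)$ for large $A$.

\textit{Step 2.} Call $s\in\cA$ \textit{good} if
\[
|\xi_s|+\int_s^{s+3M}|g^\rho_s(t)|\,dt\le D^3\quad\text{and}\quad|g_s^\rho-v_s|\le2\eta\ \text{ on }[s+M,s+3M].
\]
This event belongs to $\cF_s$. The difference $g_s^\rho-g_n^\rho=\int_n^sk(\cdot,r)\,dW_r^\rho$ satisfies \eqref{gb}. Also $\|\xi_s\|_*\le CD^2$, by \eqref{dyn}, \eqref{coup}, \eqref{ode} and \eqref{crude}. So each $s\in\cA$ fails to be good with probability at most $C\exp(-\eta^2M^{2-2H}/C)$. By Markov's inequality, the set of such $s$ has measure at most $1$, except with probability $CD\exp(-\eta^2M^{2-2H}/C)$.

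\textit{Step 3.} Condition on $\cF_s$ with $s$ good, and put $t=s+3M$ and $v=v_s$. By \eqref{dyn} and \eqref{coup}, $\xi$ satisfies the equation of Lemma \ref{Lfreeze}(ii) with $f=g_s^\rho-v-\tilde g_s$. We have $\|\xi_{s+M}-X^v_{s+M}\|_2\le CD^3$ and $\|f_r\|_2\le2\eta+CM^{H-1}$ on $[s+M,t]$. That lemma thus applies with $\delta=3\eta$ for large $D$.

By \eqref{ode} with $\varphi=g_s^\rho$, the conditional standard deviation of $\mu_r$ is at most $C$ for every $r\le t$. By \eqref{jtail}, that of $\Phi_{t,M}$ is at most $CM^{-\alpha}$. If $m$ denotes the conditional mean of $\Phi_{t,M}$, then \eqref{split} gives
\[
\|q_t^\rho-m-\chi_t^v\|_2\le C(\eta^{1/(2H)}+M^{-\alpha}).
\]
The function $x\mapsto x^2\wedge A$ is $2\sqrt A$-Lipschitz. For $\eta$ small and $D$ large, \eqref{trunc} therefore shows that the conditional mean of $(q^\rho_{s+3M})^2\wedge A$ given $\cF_s$ is at least $2I(v_s)-\eps$.

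\textit{Step 4.} For $s\in[n,n+D-3M]$, let $\zeta_s$ be $(q_{s+3M}^\rho)^2\wedge A$ minus its conditional mean given $\cF_s$. For each $x\in[0,3M)$, the variables $\zeta_{n+x+3Mi}$, $i=0,1,\dots$, are martingale differences bounded by $A$. The inequalities of Azuma and Minkowski give $\|\int\zeta_s\,ds\|_*\le CA\sqrt{MD}$. So $|\int\zeta_s\,ds|\le\eps D/2$, except with probability $2\exp(-D^{7/8}/C)$. Outside the two exceptional events,
\[
2\cE^\rho(n,n+D)\ge\int_\cA2I(v_s)\,ds-\eps D-2\sup_vI(v)-\eps D/2,
\]
and the lemma follows.
\end{proof}

\subsection{A lower bound for arbitrary rules}
We use the change-of-measure argument of Lai \cite{lai}, with the difference that the measure is also tilted \textit{before} the change-point, so as to produce an unfavorable history.

Fix $\eps\in(0,1/3)$ and let $1\le D=D(\gamma)\le L^C$. For $z\ge\gamma/2$ and $s\in[z/2,z]$, put
\[
\ell:=z^{\eps/2},\qquad\tau:=s+3\ell,\qquad\Lambda:=\Bigl\{V_s\le\log z,\ \sup_{t\ge s+\ell}|g_s(t)|\le\frac1{\log z}\Bigr\}\in\cF_s .
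\]
Given a deterministic, square-integrable $h$ that vanishes outside $[\tau-\ell,\tau]$, define $\Qro$ by
\[
\frac{d\Qro}{d\Pro_\tau}=\exp\Bigl(\int h\,dW-\frac12\int h^2\,dt\Bigr).
\]
In this setting, limits are taken as $\gamma\to\infty$, uniformly in $z$, $s$ and histories in $\Lambda$.

\begin{lemma}\label{Llower}
Suppose that $h$ can be chosen, for all $z$ and $s$, so that on $\Lambda$
\begin{equation}\label{budget}
\Qro\Bigl(\frac12\int h^2\,dt+\cE^{\rho(\tau)}(\tau,\tau+D)>(1-2\eps)L\ \Big|\ \cF_s\Bigr)\to0 .
\end{equation}
Then $\JL^*(\gamma)\ge(1-o(1))D$. If $h=0$, then also $\JP^*(\gamma)\ge(1-o(1))D$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$, let $\JL[T]\le(1-\delta)D$, and put $p(t):=\Pro_\infty(T>t)$. The measures $\Qro$ and $\Pro_\tau$ are equivalent and have the same conditional law given $\cF_\tau$. By Markov's inequality, $\Qro(T\le\tau+D\,|\,\cF_\tau)\ge\delta$. Since $\Qro=\Pro_\infty$ on $\cF_s$,
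\begin{equation}\label{mk}
\Qro(s<T\le\tau+D)\ge\delta\,p(s).
\end{equation}
If $h=0$ and only $\JP[T]\le(1-\delta)D$ is assumed, the left-hand side is at least $p(s)-p(\tau)+\delta p(\tau)$, so \eqref{mk} still holds.

On $\cF_{\tau+D}$ we have $\log(d\Qro/d\Pro_\infty)=\cM+\frac12\langle\cM\rangle$, evaluated at $\tau+D$. Here $\cM$ is a continuous $\Qro$-local martingale that vanishes on $[0,s]$, and $\frac12\langle\cM\rangle$ is the quantity in \eqref{budget}. The event $\{\cM>\eps L,\ \langle\cM\rangle\le2L\}$ has conditional probability at most $e^{-\eps^2L/4}$. Thus, on $\Lambda$ and for large $\gamma$, the density exceeds $\gamma^{1-\eps}$ with conditional $\Qro$-probability at most $\delta/2$.

By \eqref{gb} and \eqref{Vtail}, $\Pro_\infty(\Lambda^c)\le\pi_z:=Cz\,e^{-(\log z)^2/C}$. Since $D\le\ell$, it follows from \eqref{mk} that
\[
p(s)-p(s+4\ell)\ge\Pro_\infty(s<T\le\tau+D)\ge\gamma^{\eps-1}\bigl(\tfrac\delta2\,p(s)-\pi_z\bigr).
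\]
Iterate this $\lfloor z/(8\ell)\rfloor$ times, starting from $s=z/2$. As $\gamma\le2z$, we get
\[
p(z)\le\exp(-\delta z^{\eps/2}/C)+2\pi_z/\delta\qquad\text{for all }z\ge\gamma/2 .
\]
Hence $\Exp_\infty[T]\le\gamma/2+o(1)$, and $T$ violates the false alarm constraint for large $\gamma$.
\end{proof}

To apply the lemma we need the dynamics under $\Qro$. The process
\[
\bar W:=W-\int_0^\cdot\bigl(h(r)+\one_{\{r>\tau\}}q_r^{\rho(\tau)}\bigr)dr
\]
is a $\Qro$-Brownian motion. By Lemma \ref{Lpred}(ii), for $t>s$,
\begin{equation}\label{dynQ}
d\xi_t=\bigl(b_\infty(\xi_t)+\one_{\{t>\tau\}}(\mu_t-\psi_t)+\cK h(t)+g_s(t)\bigr)dt+dZ_t^s .
\end{equation}
Here $Z^s$ is built from $\bar W$ and can be written as in \eqref{coup}, while
\[
\psi_t:=\int_{\rho(\tau)}^\tau\Pi_\tau(t,r)\mu_r\,dr .
\]
In model (D), $\psi=0$.

\begin{proof}[Proof of Theorem \ref{MAIN}]
The first two assertions follow from \eqref{stat} and Lemmas \ref{Lfreeze}(i) and \ref{Lrule}(i).

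\textit{Upper bound in \eqref{mainL}.} We may assume that $I_*>0$. Fix $K>1/I_*$ and let $D=\lceil KL\rceil$. On $\{G>n\}$ we have $|\mu_r|\le CL^{3/5}$ for $r\le n$. By \eqref{grho} and Lemma \ref{Lpred}(ii), condition \eqref{crude} holds, and the total variation of $g_n^\rho$ on $[n+1,n+D]$ is at most $CL^{3/5}\log D$. Take $v_s:=g_n^\rho(s+M)$ in Lemma \ref{Lenergy}. The measure of $[n,n+D]\setminus\cA$ is then at most
\[
3M+CM\eta^{-1}L^{3/5}\log D=o(D).
\]
Since $I(v_s)\ge I_*$, condition \eqref{energy} holds for small $\eps$. Lemma \ref{Lrule}(iii) gives $\JL[T_\gamma]\le(K+o(1))L$.

\textit{Upper bound in \eqref{mainP}.} Fix $K>1/I(0)$ and let $n=\lceil\tau\rceil+2$. Under $\Pro_\tau=\Rro_\tau$, the function $g_n^\tau$ satisfies \eqref{gb}, and $\|\xi_n\|_*\le C$. Take $v_s=0$ in Lemma \ref{Lenergy}. Except with probability $C\exp(-\eta^2M^{2-2H}/C)$, condition \eqref{crude} holds and $\cA=[n,n+D-3M]$. By Lemmas \ref{Lenergy} and \ref{Lrule}(ii), there is $\nu'>0$ such that, uniformly in $\tau$,
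\[
\Pro_\tau(T_\gamma>n+D)\le Ce^{-D^{\nu'}},\qquad KL\le D\le w-3 .
\]
Since $T_\gamma\le N$ and $N\exp(-(w-3)^{\nu'})\to0$, we get $\Exp_\tau[(T_\gamma-\tau)^+]\le KL+C$. For $\tau<N$ we have $\Pro_\tau(T_\gamma>\tau)\ge\Pro_\infty(T_\gamma=N)\to1$. Hence $\JP[T_\gamma]\le(K+o(1))L$.

\textit{Lower bounds.} Fix $v$, $K$ and $\eps$ with $KI(v)<1-3\eps$, and let $D=KL$. We verify \eqref{budget}.

Let $\bar X^y$ be the stationary solution with drift $b_\infty+y$. In model (D) put $y:=v$. In model (C) choose $y$ so that
\begin{equation}\label{y}
y-\Exp[\beta(\bar X_0^y)]=v .
\end{equation}
This is possible. By stationarity $\Exp[b_\infty(\bar X^y_0)]=-y$, so the left-hand side equals $-\Exp[b_0(\bar X_0^y)]$. It is continuous in $y$ by \eqref{contr}. It tends to $\pm\infty$ as $y\to\pm\infty$, because $b_0$ is dissipative and $\bar X^y_0$ stays within bounded $\LL^2$ distance of the zero of $b_\infty+y$.

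Let $\ell_0:=L^{1+\alpha}$ and $h:=\one_{[0,\tau]}\,\cD(y\one_{(\tau-\ell_0,\infty)})$. By \eqref{jtail}, $|h(t)|\le C(t-\tau+\ell_0)^{-\alpha}$ on $(\tau-\ell_0,\tau]$, so
\[
\int h^2\,dt\le C\ell_0^{1-2\alpha}=o(L).
\]
The function $\cK h$ vanishes up to $\tau-\ell_0$ and equals $y$ on $(\tau-\ell_0,\tau]$. By \eqref{mass}, it equals $y+o(1)$ on $(\tau,\tau+D]$.

Work under $\Qro$, conditionally on a history in $\Lambda$. On $[s+\ell,\infty)$ the forcing $g_s-\tilde g_s$ is $o(1)$ in $\LL^2$. Hence \eqref{dynQ} and \eqref{contr} give
\begin{equation}\label{pre}
\begin{gathered}
\sup_{r\le\tau}\|\xi_r\|_2\le C\log z,\qquad\sup_{\tau-\ell\le r\le\tau}\|\xi_r\|_2\le C,\\
\sup_{\tau-\ell_0/2\le r\le\tau}\|\xi_r-\bar X^y_r\|_2\to0 .
\end{gathered}
\end{equation}
Consider $\psi_t$ in model (C), for $t\in(\tau,\tau+D]$. By \eqref{mass}, $\Pi_\tau(t,\cdot)$ has mass $o(1/\log z)$ on $[0,\tau-\ell]$. Its total mass is at most $1$, and it dominates a rescaled copy of $\varpi$ that has mass $1-o(1)$ on $[\tau-\ell_0/2,\tau]$. So, by \eqref{pre},
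\[
\Bigl\|\psi_t-\int_0^\infty\beta\bigl(\bar X^y_{\tau-(t-\tau)x}\bigr)\varpi(x)\,dx\Bigr\|_2\to0 .
\]
The last integral is bounded in $\LL^2$. By mixing, it converges in $\LL^2$ to $\Exp[\beta(\bar X_0^y)]$ as $t-\tau\to\infty$.

In view of \eqref{y}, we conclude that in both models
\[
d\xi_t=(b_0(\xi_t)+v+f_t)\,dt+dB_t,\qquad\tau<t\le\tau+D,
\]
where $\|f_t\|_2\le C$, and $\|f_t\|_2\to0$ uniformly for $t\ge\tau+\sqrt D$. In particular, $\|\xi_t\|_2\le C$ and $\|\xi_t-\xi_r\|_2\le C|t-r|^H$ on $[\tau,\tau+D]$. From \eqref{jtail} and \eqref{pre} we get $\|\Phi_{t,M}\|_2\le CM^{-\alpha}+C\ell^{-\alpha}\log z$.

Now use \eqref{split} twice. With $M=\min(1,t-\tau)$ it gives $\|q_t^{\rho(\tau)}\|_2\le C(1+(t-\tau)^{-\alpha})$. With $M=\sqrt D$, together with Lemma \ref{Lfreeze}(ii), it gives $\|q_t^{\rho(\tau)}-\chi_t^v\|_2\to0$ uniformly on $[\tau+3\sqrt D,\tau+D]$. By the ergodic theorem for $\chi^v$,
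\[
D^{-1}\cE^{\rho(\tau)}(\tau,\tau+D)\to I(v)\quad\text{in }\LL^1 .
\]
This proves \eqref{budget}, so $\liminf\JL^*(\gamma)/L\ge K$. As $v$ and $K<1/I(v)$ were arbitrary, \eqref{mainL} follows. In model (D) the choice $v=0$ gives $h=0$, and \eqref{mainP} follows.
\end{proof}

\subsection{The case of asymptotically linear drifts}
One consequence of Theorem \ref{MAIN} is that Lorden's delay depends on the drifts arbitrarily far from the region where the process is normally observed.

\begin{corollary}\label{cor}
Let $b_\infty,b_0$ be dissipative and continuously differentiable, with $b_\infty'(x)\to-\lambda$ and $b_0'(x)\to-\theta$ as $x\to+\infty$. Then $I_*\le(\theta-\lambda)^2/(4\theta)$. In particular, $\JL^*(\gamma)/\log\gamma\to\infty$ if $\theta=\lambda$. If both drifts are affine, then for every $H\in(1/2,1)$,
\[
\JL^*(\gamma)\sim\frac{4\theta}{(\theta-\lambda)^2}\,\log\gamma .
\]
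\end{corollary}

\begin{proof}
Let $U$ be the stationary solution of $dU=-\theta U\,dt+dB$. Its spectral density is
\[
\frac{c_H^2\Gamma(\alpha)^2|\omega|^{-2\alpha}}{2\pi(\theta^2+\omega^2)},
\]
so the filter in \eqref{Iv} turns it into a process of variance $1/(2\theta)$. For affine drifts this gives $I(v)=(\theta-\lambda)^2/(4\theta)$ for all $v$.

In general, $X^v-x_v$ is the stationary solution with drift $b_0(x_v+x)-b_0(x_v)$. This drift is bounded by $C|x|$ and tends to $-\theta x$ as $v\to\infty$. By \eqref{contr}, $X^v_t-x_v\to U_t$ in $\LL^2$, and so $\beta(X_t^v)-\beta(x_v)\to(\lambda-\theta)U_t$ in $\LL^2$. By \eqref{stat} and dominated convergence, $I(v)\to(\theta-\lambda)^2/(4\theta)$.
\end{proof}

The two limits in Theorem \ref{MAIN} can also be finite and different. Take $b_\infty(x)=-\lambda x$ and $b_0(x)=-\theta x+\varphi(x)$, where $\varphi\ne0$ is smooth and compactly supported, with $|\varphi'|<\lambda/2$. The same argument shows that $I(v)$ is continuous in $(\theta,v)$ and tends to $(\theta-\lambda)^2/(4\theta)$ as $|v|\to\infty$. Since $I(v)$ is always positive, $0<I_*<I(0)$ whenever $\theta\ne\lambda$ is close enough to $\lambda$.

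\section{The case of a localized change}
When $I_*=0$, Theorem \ref{MAIN} only says that Lorden's delay is not logarithmic. We now determine it when the pre-change process is a fractional Ornstein--Uhlenbeck process and the change is invisible far out on one side. This covers every compactly supported $\beta\neq0$. In this section $b_0$ need not be dissipative.

\begin{theorem}\label{LOC}
Let $b_\infty(x)=-\lambda x$ with $\lambda>0$. Let $\beta$ be a bounded, Lipschitz, non-constant function that is constant on some half-line. Then, in both models,
\[
\JL^*(\gamma)\sim\JL[T_\gamma]\sim\Delta_\gamma\qquad\text{as }\gamma\to\infty,
\]
where $\Delta_\gamma$ is given by \eqref{Delta}.
\end{theorem}

If $b_0$ is also dissipative, then by \eqref{mainP} the same rule has delay $(1+o(1))(\log\gamma)/I(0)$ in Pollak's sense in model (D).

Write $\Delta=\Delta_\gamma$. Let $\sigma^2:=H\Gamma(2H)\lambda^{-2H}$ be the stationary pre-change variance, and put $a:=\sigma\sqrt{2\log(\Delta/L)}$. Since $\log(\Delta/L)\sim\frac{2H-1}{2-2H}\log L$, substituting the constants gives
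\begin{equation}\label{balance}
e^{-a^2/(2\sigma^2)}=\frac L\Delta,\qquad\frac{(\lambda a)^2}{2\varsigma(\Delta)^2}\sim L .
\end{equation}
These two relations explain \eqref{Delta}. By the first, a process displaced by $a$ spends about $L$ out of $\Delta$ units of time near the origin. By the second, a history that sustains this displacement for a time $\Delta$ has probability about $1/\gamma$.

Let $\phi(t,r):=\int_r^te^{-\lambda(t-x)}k(x,r)\,dx$. If $Z^s$ is built from a Brownian motion $W$, then $U_t=\int_s^t\phi(t,r)\,dW_r$ solves $dU=-\lambda U\,dt+dZ^s$ with $U_s=0$. We have
\begin{equation}\label{var}
\int_0^t\phi(t,r)^2dr\le\sigma^2,\qquad\lim_{M\to\infty}\ \inf_{t\ge M}\int_{t-M}^t\phi(t,r)^2dr=\sigma^2 .
\end{equation}
The first integral is the variance of $\int_0^te^{-\lambda(t-x)}dB_x$. It is at most $\sigma^2$ because the increments of $B$ are positively correlated. For the second relation, use $k(x,r)\ge c_H(x-r)^{\alpha-1}$ and Plancherel's theorem. By the equation for $U$, we also have $\|U_t-U_r\|_2\le C|t-r|^H$.

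\begin{lemma}\label{Lup}
If $b_\infty(x)=-\lambda x$ and $\beta$ is bounded, Lipschitz and non-constant, then $\JL[T_\gamma]\le(1+o(1))\Delta$.
\end{lemma}

\begin{proof}
Fix $\theta>1$ and $\eta>0$ with $\theta^{H-1}<1-4\eta$. Let $D=\lceil\theta^2\Delta\rceil$ and $M=(\log L)^2$. It suffices to verify \eqref{energy}. We work under $\Rro_\rho$, conditionally on a history with $G>n$.

\textit{Step 1: the displacement is smaller than $a$.} By \eqref{grho}, $|g_n^\rho-g_n|\le\sup|\beta|$. By the definition of $G$ and \eqref{balance}, for large $\gamma$ and $t\in[n+\theta\Delta,n+D]$,
\[
|g_n^\rho(t)+\mu_t|\le\sqrt{2c}\,\varsigma(\theta\Delta)+C\le(1-4\eta)\lambda a .
\]
Let $U_t:=\int_n^t\phi(t,r)\,dW_r^\rho$. By \eqref{dyn}, $(\xi-U)'=-\lambda(\xi-U)+g_n^\rho+\mu$. Since $V_n\le L^{3/5}$, we have $|\xi-U|\le CL^{3/5}$ on $[n,n+D]$. Therefore, on $J:=[n+\theta\Delta+M,n+D]$,
\begin{equation}\label{disp}
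|\xi-U|\le(1-3\eta)a,\qquad|(\xi-U)'|\le2\lambda a .
\end{equation}

\textit{Step 2: $\mu$ oscillates often.} Take points $s_0<\dots<s_m$ in $J$ with spacing $M$, where $m\ge\Delta/(CM)$. Write $U_{s_i}=U_i'+U_i''$, where $U_i'':=\int_{s_{i-1}}^{s_i}\phi(s_i,r)\,dW^\rho_r$. By \eqref{var}, the variances of $U_i'$ and $U_i''$ tend to $0$ and $\sigma^2$, uniformly in $i$. Now $a^2$ is of order $\log L$, $D\le L^C$, and the $\frac12$-H\"older norms of $U$ on unit intervals have uniformly Gaussian tails. By a union bound, with probability tending to $1$,
\begin{equation}\label{reg}
\max_i|U_i'|\le\eta a,\qquad|U_t-U_r|\le(\log L)|t-r|^{1/2}\quad(t,r\in J,\ |t-r|\le1).
\end{equation}

As $\beta$ is continuous and not constant, there are $x_-<x_0<x_+$ with
\[
\omega:=\min_\pm|\beta(x_\pm)-\beta(x_0)|>0 .
\]
Let $\iota_i:=1$ if $\xi_{s_{i-1}}\le x_0$, and $\iota_i:=-1$ otherwise. Call $i$ a \textit{success} if $\iota_iU_i''>(1-\eta)a$. Since $U_i''$ is symmetric and independent of $\cF_{s_{i-1}}$, these events are independent. By \eqref{balance}, each has probability $(L/\Delta)^{(1-\eta)^2+o(1)}\ge(L/\Delta)^{1-\eta}$. So, with probability tending to $1$, the number of successes is at least
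\[
\frac{L\,(\Delta/L)^\eta}{CM}.
\]
If $i$ is a success and \eqref{reg} holds, then $\iota_i\xi_{s_i}>\eta a$ by \eqref{disp}. Hence, for large $\gamma$, the path of $\xi$ on $[s_{i-1},s_i]$ passes through $x_0$ and through one of $x_\pm$. The oscillation of $\mu$ on this interval is then at least $\omega$.

\textit{Step 3: each oscillation produces energy.} Let $i$ be a success and assume \eqref{reg}. Put $K:=2\sup|\beta|/\omega$ and $t_0:=s_{i-1}-KM$, so that $t_0\ge n+\Delta$ for large $\gamma$. By Lemma \ref{Lpred}(ii), for $t>t_0$,
\[
f(t):=\int_{t_0}^tk(t,r)q_r^\rho\,dr=\mu_t-\int_\rho^{t_0}\Pi_{t_0}(t,r)\mu_r\,dr .
\]
On $[s_{i-1},s_i]$ the last integral has derivative at most $\omega/(2M)$ in absolute value. So $f$ oscillates by at least $\omega/2$ there, and $|f|\ge\omega/4$ at some point. By \eqref{disp} and \eqref{reg}, $|f|\ge\omega/8$ on a subinterval of length $(\log L)^{-2}/C$. On $[t_0,s_i]$ we have $k(t,r)\le C(t-r)^{\alpha-1}$, so Young's inequality gives
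\[
\frac1{C(\log L)^2}\le\int_{t_0}^{s_i}f(t)^2dt\le CM^{2\alpha}\,\cE^\rho(t_0,s_i).
\]
Each time point belongs to at most $K+2$ of the intervals $[s_{i-1}-KM,s_i]$. Summing over the successes, we find that with probability tending to $1$,
\[
\cE^\rho(n,n+D)\ge\frac{L\,(\Delta/L)^\eta}{C(\log L)^6}\ge2L .
\]
This proves \eqref{energy}. It remains to apply Lemma \ref{Lrule}(iii) and let $\theta\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LOC}]
By Lemmas \ref{Lrule}(i) and \ref{Lup}, only the lower bound remains. By symmetry we may assume that $\beta$ is constant on $[x_1,\infty)$. Fix $\theta\in(0,1)$ and $\eta,\eps>0$ with $(1+\eta)^2\theta^{2-2H}<1-3\eps$. We apply Lemma \ref{Llower} with $D=\theta\Delta$ and
\[
h(r):=(1+\eta)\lambda a\,\frac{k(\tau+D,r)\,\one_{[\tau-\ell,\tau]}(r)}{\int_{\tau-\ell}^\tau k(\tau+D,x)^2dx}.
\]
Since $D/\ell\to0$ and $\ell/\tau\to0$, the denominator is asymptotic to $\varsigma(D)^2$. By \eqref{balance},
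\begin{equation}\label{hcost}
\frac12\int h^2\,dt\sim(1+\eta)^2\theta^{2-2H}L .
\end{equation}
We have $\cK h(\tau+D)=(1+\eta)\lambda a$, and $k(t,r)$ decreases in $t$. Hence $\cK h\ge(1+\eta)\lambda a$ on $[\tau,\tau+D]$. Moreover, for all $t\le\tau+D$,
\[
0\le\cK h(t)\le\frac{Ca}{\varsigma(D)^2}\int_0^\infty x^{\alpha-1}(D+x)^{\alpha-1}dx\le Ca .
\]

Work under $\Qro$, conditionally on a history in $\Lambda$, and let $U_t:=\int_s^t\phi(t,r)\,d\bar W_r$. By \eqref{dynQ},
\[
(\xi-U)'=-\lambda(\xi-U)+\cK h+g_s+\one_{(\tau,\infty)}(\mu-\psi),
\]
where $|\mu-\psi|\le2\sup|\beta|$. Thus $|\xi-U|+|(\xi-U)'|\le Ca$ on $[\tau,\tau+D]$, and
\[
\xi-U\ge(1+\eta)a-C\quad\text{on }[\tau_1,\tau+D],\qquad\tau_1:=\tau+\sqrt L .
\]
The first bound gives $\|\mu_t-\mu_r\|_p\le C_p\,a\min(1,|t-r|^H)$ on $[\tau,\tau+D]$, for every $p$. The second, with \eqref{balance} and \eqref{var}, shows that $\{\xi_t<x_1\}$ has probability at most $(L/\Delta)^{1+2\eta}$ for $t\in[\tau_1,\tau+D]$ and large $\gamma$. Since $\mu_t=\mu_r$ unless $\min(\xi_t,\xi_r)<x_1$, H\"older's inequality with a large fixed $p$ yields
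\[
\|\mu_t-\mu_r\|_2\le Ca\,(L/\Delta)^{(1+\eta)/2}\min(1,|t-r|^H),\qquad t,r\in[\tau_1,\tau+D].
\]
As $\beta$ is bounded, $|\Phi_{t,M}|\le CM^{-\alpha}$. Using \eqref{split} with $M=t-\tau$ and with $M=t-\tau_1$, we obtain
\[
\|q_t^{\rho(\tau)}\|_2\le
\begin{cases}
Ca+C(t-\tau)^{-\alpha},&\tau<t\le\tau_1,\\
Ca\,(L/\Delta)^{(1+\eta)/2}+C(t-\tau_1)^{-\alpha},&\tau_1<t\le\tau+D .
\end{cases}
\]
The conditional mean of $\cE^{\rho(\tau)}(\tau,\tau+D)$ is therefore at most
\[
Ca^2\sqrt L+Ca^2L\,(L/\Delta)^\eta+C\Delta^{2-2H}=o(L).
\]
Together with \eqref{hcost}, this proves \eqref{budget}. Hence $\JL^*(\gamma)\ge(\theta-o(1))\Delta$, and we let $\theta\uparrow1$.
\end{proof}

\section{Conclusions}
We determined the minimax detection delay, in real time and to first order, for a change between two dissipative fractional diffusions with $H>1/2$. Long memory allows the pre-change history to act as an arbitrary constant forcing. As a result, Lorden's delay is governed by the least favorable forced Kullback--Leibler rate, while Pollak's delay for a change of drift is governed by the usual one. For a localized change of a fractional Ornstein--Uhlenbeck process, the history can keep the process away from the region where the change is visible. Lorden's delay is then set by the time for which it can do so, and is asymptotically the same for all such changes.

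The proofs use both the long memory and the mean reversion before the change. They do not cover $H<1/2$, or a pre-change process that is itself an fBm.

\begin{thebibliography}{99}
\bibitem{beib} M. Beibel, A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure, \textit{Ann. Statist.} 24 (1996), 1804--1812.
\bibitem{che} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein--Uhlenbeck processes, \textit{Electron. J. Probab.} 8 (2003), no. 3.
\bibitem{cf} A. Chronopoulou and G. Fellouris, Optimal sequential change detection for fractional diffusion-type processes, \textit{J. Appl. Probab.} 50 (2013), 29--41; arXiv:1102.0598.
\bibitem{gn} G. Gripenberg and I. Norros, On the prediction of fractional Brownian motion, \textit{J. Appl. Probab.} 33 (1996), 400--410.
\bibitem{hai} M. Hairer, Ergodicity of stochastic differential equations driven by fractional Brownian motion, \textit{Ann. Probab.} 33 (2005), 703--758.
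\bibitem{klb} M. L. Kleptsyna and A. Le Breton, Statistical analysis of the fractional Ornstein--Uhlenbeck type process, \textit{Stat. Inference Stoch. Process.} 5 (2002), 229--248.
\bibitem{lai} T. L. Lai, Information bounds and quick detection of parameter changes in stochastic systems, \textit{IEEE Trans. Inform. Theory} 44 (1998), 2917--2929.
\bibitem{ltv} Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, Quickest change detection with non-stationary post-change observations, \textit{IEEE Trans. Inform. Theory} 69 (2023), 3400--3414.
\bibitem{lnt} Y. Liu, E. Nualart and S. Tindel, LAN property for stochastic differential equations with additive fractional noise and continuous time observation, \textit{Stochastic Process. Appl.} 129 (2019); arXiv:1509.00003.
\bibitem{lord} G. Lorden, Procedures for reacting to a change in distribution, \textit{Ann. Math. Statist.} 42 (1971), 1897--1908.
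\bibitem{lucas} J. M. Lucas, Combined Shewhart--CUSUM quality control schemes, \textit{J. Qual. Technol.} 14 (1982), 51--59.
\bibitem{mei} Y. Mei, Suboptimal properties of Page's CUSUM and Shiryayev--Roberts procedures in change-point problems with dependent observations, \textit{Statist. Sinica} 16 (2006), 883--897.
\bibitem{moust} G. V. Moustakides, Optimal stopping times for detecting changes in distributions, \textit{Ann. Statist.} 14 (1986), 1379--1387.
\bibitem{moustito} G. V. Moustakides, Optimality of the CUSUM procedure in continuous time, \textit{Ann. Statist.} 32 (2004), 302--315.
\bibitem{msz} A. A. Muravlev, A. N. Shiryaev and M. V. Zhitlukhin, Sequential changepoint detection for fractional Brownian motion under an interval criterion, arXiv:2612.19356.
\bibitem{nik} A. Nikseresht, Physics-informed fractional load forecasting with memory-aware break detection for reserve scheduling, arXiv:2611.19970.
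\bibitem{N} D. Nualart, \textit{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{no} D. Nualart and Y. Ouknine, Regularization of differential equations by fractional noise, \textit{Stochastic Process. Appl.} 102 (2002), 103--116.
\bibitem{page} E. S. Page, Continuous inspection schemes, \textit{Biometrika} 41 (1954), 100--115.
\bibitem{pt} S. Pergamenchtchikov and A. G. Tartakovsky, Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data, \textit{Stat. Inference Stoch. Process.} 21 (2018); arXiv:1510.02903.
\bibitem{pol} M. Pollak, Optimal detection of a change in distribution, \textit{Ann. Statist.} 13 (1985), 206--227.
\bibitem{shir} A. N. Shiryaev, Minimax optimality of the method of cumulative sums (CUSUM) in the case of continuous time, \textit{Russian Math. Surveys} 51 (1996), 750--751.
\bibitem{tv} C. A. Tudor and F. G. Viens, Statistical aspects of the fractional stochastic calculus, \textit{Ann. Statist.} 35 (2007), 1183--1212.
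\bibitem{wc} M. Wang and P. Chakraborty, Quickest detection with rough path signatures, arXiv:2607.22958.
\end{thebibliography}

\end{document}
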